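\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Oh}{\widehat{\mathcal{O}}}
\newcommand{\mm}{\mathfrak{m}}

\title{A decidability dichotomy for structural functional identifiability\\ in hybrid differential equation models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid differential equation models combine known mechanisms with unknown functions that are learnt from data. Such a function is structurally identifiable if ideal observations determine it uniquely. Loman, Browning and Baker gave sufficient conditions for non-identifiability in three classes of fully observed additive models, and asked whether identifiability analysis for functions can be automated. We first replace their conditions by a necessary and sufficient one. We then let the unknown functions carry arbitrary polynomial coefficients, and determine exactly which patterns of function arguments admit an algorithm. Call a pattern hierarchical if there are no two variables such that one function depends on both, another on the first but not the second, and a third on the second but not the first. For smooth functions on a box, we show that identifiability is decidable for every hierarchical pattern, by a test of finite order on Taylor coefficients. For every other pattern it is $\Pi^1_1$-complete, and so undecidable, even without parameters and with coefficients of degree one. The boundary of decidability is the same for unrestricted functions on $\R^n$. Under partial observation, unknown functions of one variable already lead to undecidability.
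\end{abstract}

\section{Introduction}

Many models in the natural sciences are only partly known. A modeller may be sure of the stoichiometry of a reaction network, or of the links in a food web, and yet have no formula for the rates. Hybrid models, such as universal differential equations~\cite{UDE}, keep the known terms and represent the others by functions that are learnt from data. Neural ordinary differential equations (ODEs)~\cite{NODE} are the limiting case in which no term is known. A learnt function can be given a mechanistic meaning only if no other function would have explained the data equally well.

For scalar parameters, this uniqueness property is called \emph{structural identifiability}~\cite{BA}. It can be decided by differential algebra~\cite{LG} and is routinely checked by software~\cite{DGHP}. Loman, Browning and Baker extended the notion to unknown functions~\cite{LBB}, and later to unknown observation maps~\cite{LBB2}. The general results of~\cite{LBB} establish non-identifiability for scalar, partially augmented and fully augmented ODEs (Propositions 3.1--3.3 there), and show that a neural ODE is identifiable exactly when it is fully observed (Proposition 3.4). The first three are sufficient conditions. In all four, the unknown functions share one set of arguments and enter with coefficient one. Other models are analysed individually, and the authors leave open whether the analysis can be automated.

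Comparing two hybrid models leads to linear equations whose unknowns are functions of prescribed subsets of the variables. When all unknowns have the same arguments, smooth solvability is governed by Malgrange's division theorem~\cite{Mal}, and Fefferman and Luli gave algorithms for $C^m$ solutions~\cite{FL}. Bierstone and Milman gave formal criteria for smooth solvability with two nested levels of arguments~\cite{BM}. Longer chains are understood for power series at a single point, through nested Artin approximation~\cite{Pop,CPR}. Without nesting, approximation fails~\cite{Becker}. Such systems can also express partial differential equations~\cite{PR}, whose solvability in power series of sufficiently many variables is undecidable~\cite{DL}. To our knowledge, the boundary between the decidable and undecidable cases has not been located before.

Here we locate it, and thereby answer the question of~\cite{LBB}. We make three main contributions. First, we give a necessary and sufficient condition for identifiability in fully observed additive models with constant coefficients and arbitrary argument sets, which contains Propositions 3.1--3.3 of~\cite{LBB}. Second, we give an algorithm for arbitrary polynomial coefficients when the argument sets are \emph{hierarchical}. Third, we prove that no other pattern of argument sets admits an algorithm, and we find the exact degree of unsolvability. We close with explicit criteria for reaction networks and Lotka--Volterra models.

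\section{Structural functional identifiability: setting and main result}\label{sec:setting}

Consider a fully observed model
\begin{equation}\label{eq:model}
\dot X=g(X;p)+B(X)f(X),\qquad f_j=f_j(X_{S_j}),\quad j=1,\dots,k.
\end{equation}
The parameter vector $p\in\mathcal P$ and the functions $f=(f_1,\dots,f_k)$ are unknown. The term $g$, the $n\times k$ matrix $B$ and the \emph{argument sets} $S_j\subseteq\{1,\dots,n\}$ are known. Unless stated otherwise, we assume the following.
\begin{itemize}
\item The state lies in $I^n$, where $I=[-1,1]$, and each $f_j$ is smooth ($C^\infty$ up to the boundary). Other boxes are obtained by rescaling.
\item The matrix $B$ is polynomial, the set $\mathcal P$ is semialgebraic, and $g$ is rational with a denominator that has no zero on $I^n\times\mathcal P$. All three are defined over $\mathbb Q$.
\end{itemize}
Two choices $(f,p)$ and $(\tilde f,\tilde p)$ are \emph{indistinguishable} if they generate the same set of output trajectories as the initial condition varies~\cite{LBB,LBB2}. Under full observation this means that their right-hand sides agree, so that $h=\tilde f-f$ satisfies
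\begin{equation}\label{eq:diff}
B(x)h(x)=g(x;p)-g(x;\tilde p)\quad\text{for all }x,\qquad h_j=h_j(x_{S_j}).
\end{equation}
When no regularity is imposed on $f$, we take Equation~\eqref{eq:diff} as the definition, as is done in the proofs of~\cite[Section 3]{LBB}.

\begin{definition}[following \cite{LBB}]\label{def:ident}
The function $f_j$ is \emph{globally identifiable} at $p$ if $h_j=0$ for every solution $(h,\tilde p)$ of Equation~\eqref{eq:diff}. It is \emph{locally identifiable} at $p$ if, for some $\varepsilon>0$, this holds for every solution with $\sup|h_j|<\varepsilon$. Otherwise it is \emph{non-identifiable}. For a parameter $p_i$, replace $h_j$ by $\tilde p_i-p_i$.
\end{definition}

Equation~\eqref{eq:diff} does not contain $f$, so our results do not depend on what is meant by a generic function. Without qualification, identifiable means globally identifiable.

\begin{definition}\label{def:hier}
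A \emph{pattern} is a finite family $\mathcal S$ of finite sets of indices. A model has pattern $\mathcal S$ if all its argument sets belong to $\mathcal S$; the numbers of states and unknown functions are unrestricted. The pattern is \emph{hierarchical} if there are no distinct indices $i,i'$ for which $\{i\}$, $\{i'\}$ and $\{i,i'\}$ all occur among the sets $S\cap\{i,i'\}$, $S\in\mathcal S$.
\end{definition}

The name comes from database theory, where the same condition governs a different dichotomy~\cite{DS}. Nested families, disjoint families and stars such as $\{\{1\},\{1,2\},\{1,3\}\}$ are hierarchical. The smallest pattern that is not is $\{\{1\},\{2\},\{1,2\}\}$.

\begin{theorem}\label{thm:main}
Consider models of the form~\eqref{eq:model} with pattern $\mathcal S$.
\begin{enumerate}
\item[(i)] Suppose that $\mathcal S$ is hierarchical. For each unknown function or parameter, the sets of $p$ at which it is globally and locally identifiable are semialgebraic. One algorithm, valid for all hierarchical patterns, computes these sets from the model.
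\item[(ii)] Suppose that $\mathcal S$ is not hierarchical. Then identifiability of $f_1$ is undecidable. It is $\Pi^1_1$-complete for the models with no parameters, $g=0$, and entries of $B$ of degree at most one.
\item[(iii)] If $I^n$ is replaced by $\R^n$ and the $f_j$ are arbitrary functions, global identifiability is again decidable if and only if $\mathcal S$ is hierarchical. For non-hierarchical $\mathcal S$, undecidability holds on either domain whenever the admissible functions form vector spaces containing the polynomials.
\end{enumerate}
\end{theorem}

Part (i) also decides identifiability at generic $p$, since density of a semialgebraic set in $\mathcal P$ is decidable. Part (ii) says that the problem is exactly as hard as deciding whether a computable tree on $\N$ has no infinite branch. In particular, it lies outside the arithmetical hierarchy.

Section~\ref{sec:constant} treats constant coefficients. Section~\ref{sec:test} describes the algorithm, and Section~\ref{sec:hard} gives the negative results. Section~\ref{sec:apps} contains applications. The longer proofs are collected in Appendix~\ref{app}.

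\section{An exact criterion for general additive models}\label{sec:constant}

Let $B$ be constant, with columns $B_j$. In this section the pattern is arbitrary, the domain is $I^n$ or $\R^n$, and the unknown functions are either smooth or unrestricted. The term $g(\cdot\,;p)$ may be any function of the same class.

For $U\subseteq\{1,\dots,n\}$, let $x|_U$ be $x$ with the coordinates outside $U$ set to zero. Define
\[
\Delta_Tu(x)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}u(x|_U),\qquad V_T=\operatorname{span}\{B_j:T\subseteq S_j\}.
\]
Inclusion--exclusion gives $u=\sum_T\Delta_Tu$, the anchored decomposition of $u$~\cite{KSWW}. The term $\Delta_Tu$ depends only on $x_T$, and it vanishes if $u$ is independent of some $x_i$ with $i\in T$.

\begin{proposition}\label{prop:constant}
Write $\delta_{\tilde p}=g(\cdot\,;p)-g(\cdot\,;\tilde p)$. Equation~\eqref{eq:diff} has a solution $h$ if and only if
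\begin{equation}\label{eq:feasible}
\Delta_T\delta_{\tilde p}(x)\in V_T\qquad\text{for all $T$ and $x$.}
\end{equation}
The function $f_j$ is identifiable at $p$ if and only if there is a row vector $\eta$ such that $\eta B$ is the $j$th unit row and $\eta\delta_{\tilde p}\equiv0$ for every $\tilde p$ satisfying~\eqref{eq:feasible}.
\end{proposition}

\begin{proof}
Applying $\Delta_T$ to $Bh=\delta_{\tilde p}$ gives~\eqref{eq:feasible}. Conversely, choose linear forms $\lambda_{T,j}$ such that $v=\sum_{j:T\subseteq S_j}\lambda_{T,j}(v)B_j$ for $v\in V_T$. If~\eqref{eq:feasible} holds, then $h_j=\sum_{T\subseteq S_j}\lambda_{T,j}(\Delta_T\delta_{\tilde p})$ is a solution.

If the $j$th unit row is not of the form $\eta B$, some vector in $\ker B$ has non-zero $j$th entry. This is a constant solution with $\tilde p=p$. Otherwise, every solution has $h_j=\eta\delta_{\tilde p}$.
\end{proof}

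For example, suppose that each equation has the form $\dot X_i=f_i(X_{S_i})+g_i(X;p)$ or $\dot X_i=g_i(X;p)$. Condition~\eqref{eq:feasible} says that the change in $g_i$ depends only on $X_{S_i}$ in the first case and is zero in the second. The function $f_i$ is identifiable exactly when no such change of parameters alters $g_i$. The families in Propositions 3.1--3.3 of~\cite{LBB} are particular changes of this kind. The identifiability of fully observed neural ODEs is the case $g=0$.

\section{Determining structural identifiability for hierarchical models}\label{sec:test}

When $B$ depends on the state, its rank may drop, and the behaviour of $h$ near such states matters. We solve a slightly more general problem. Let $A$ and $\delta$ have entries in $\mathbb Q[x,q]$, where $q$ is a vector of real constants, and consider
\begin{equation}\label{eq:linear}
A(x;q)h(x)=h_0\,\delta(x;q)\quad\text{on }I^n,\qquad h_j=h_j(x_{S_j}),\quad h_0\in\R,
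\end{equation}
with hierarchical argument sets. We will compute the set $\Sigma$ of those $q$ for which there is a smooth solution with $h_0=1$.

\subsection{Reduction to a tree}

Take a tree on the vertices $o,1,\dots,n$, rooted at $o$. Let $S(v)$ be the set of non-root vertices on the path from $o$ to $v$, including $v$. A \emph{tree system} assigns to each vertex a possibly empty vector of unknowns $H_v(x_{S(v)})$ and a system
\begin{equation}\label{eq:tree}
A_v(x_{S(v)};q)\,H_{\le v}=0.
\end{equation}
Here $A_v$ is a polynomial matrix over $\mathbb Q$, and $H_{\le v}$ lists all unknowns on the path from $o$ to $v$. We denote its length by $r_v$.

\begin{lemma}\label{lem:tree}
One can compute a tree system whose unknowns include $h_0,\dots,h_k$, with $h_0$ at the root, such that the solutions of~\eqref{eq:linear} are exactly the tuples that extend to solutions of the tree system. This holds for smooth functions on $I^n$ and for arbitrary functions on $\R^n$.
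\end{lemma}

The proof is given in Appendix~\ref{app:tree}.

\subsection{A test of finite order}

For $a\in I^{S(v)}$, let $\Oh_a$ be the ring of formal power series in $x_{S(v)}-a$, with maximal ideal $\mm_a$. At the root, $a$ is the empty tuple, $\Oh_a=\R$ and $\mm_a=0$. A point for a child of $v$ has the form $(a,b)$ with $b\in I$, and $\Oh_a\subseteq\Oh_{(a,b)}$.

\begin{definition}\label{def:test}
Fix $q$ and $\ell\ge1$. Working upwards from the leaves, let $F_v^\ell(a)$ be the set of $u\in\Oh_a^{r_v}$ such that
\begin{enumerate}
\item[(a)] $A_vu\equiv0$ modulo $\mm_a^\ell$, and
\item[(b)] for every child $v'$ of $v$ and every $b\in I$, there is a $w$ with $(u,w)\in F_{v'}^\ell(a,b)$.
\end{enumerate}
Let $\Sigma^\ell$ be the set of $q$ for which $F_o^\ell$ contains a vector whose $h_0$-entry is $1$.
\end{definition}

The test reveals the coordinates of the state one at a time, and asks for the Taylor coefficients of each unknown as soon as its arguments are known. By induction, $F_v^\ell(a)$ is a submodule containing $\mm_a^\ell\Oh_a^{r_v}$, and it decreases with $\ell$. Membership thus involves finitely many coefficients and is expressed by a first-order formula over the reals. Quantifier elimination computes $\Sigma^\ell$. The Taylor series of a smooth solution pass every test, so $\Sigma\subseteq\Sigma^\ell$.

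The test asks for no compatibility between the coefficients chosen at different points. Nevertheless, it is exact at some finite order.

\begin{proposition}\label{prop:exact}
From a tree system one can compute an integer $\ell$ such that $\Sigma=\Sigma^\ell$.
\end{proposition}

The proof is given in Appendix~\ref{app:exact}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Clear the denominators in Equation~\eqref{eq:diff} and append the equation
\begin{equation}\label{eq:value}
h_j(x_{S_j})-\sum_{i\in S_j}(x_i-x_i^*)\,\varphi_i(x_{S_j})=\xi,
\end{equation}
with new unknowns $\varphi_i$. This leaves the pattern unchanged. For $x^*\in I^n$, Hadamard's lemma shows that smooth $\varphi_i$ exist exactly when $h_j(x^*)=\xi$. Applying Lemma~\ref{lem:tree} and Proposition~\ref{prop:exact} with $q=(p,\tilde p,x^*,\xi)$, we compute the semialgebraic set
\[
W_j=\{(p,\tilde p,x^*,\xi)\in\mathcal P^2\times I^n\times\R:\ \text{some solution of~\eqref{eq:diff} has }h_j(x^*)=\xi\}.
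\]
Its projection to $(p,\tilde p)$ determines the global and local identifiability of each parameter. The function $f_j$ is globally identifiable at $p$ exactly when $\xi=0$ at every point of $W_j$ over $p$.

It remains to treat local identifiability of $f_j$. If $W_j$ contains a point $(p,p,x^*,\xi)$ with $\xi\ne0$, small multiples of the corresponding solution show that $f_j$ is non-identifiable. Otherwise $\tilde p$ determines $h_j$, because the difference of two solutions solves the equation with $\tilde p=p$. Each non-empty fibre of $W_j$ over $(p,\tilde p)$ is then the graph of $h_j$. Local identifiability says that, for some $\varepsilon>0$, each such fibre either has $\xi=0$ throughout or contains a point with $|\xi|\ge\varepsilon$. All these conditions are first-order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii) for hierarchical patterns]
Replace $I$ by $\R$ and take $\ell=1$, so that the test involves only values. It is necessary for solvability. It is also sufficient, because the values $H_v(a)$ can be chosen point by point, starting from the root. Equation~\eqref{eq:value} still expresses $h_j(x^*)=\xi$, so the argument above decides global identifiability.
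\end{proof}

\subsection{A two-variable example}

Let $\kappa\ge0$ be known, and consider
\[
\dot X_1=pX_2+f_1(X_1)+(X_1-\kappa X_2-X_2^3)f_2(X_1,X_2),\qquad \dot X_2=X_1.
\]
Equation~\eqref{eq:diff} reads $h_1(x)+(x-\kappa y-y^3)h_2(x,y)=(p-\tilde p)y$. Let $\zeta(x)$ be the real root of $\kappa\zeta+\zeta^3=x$. If $\kappa>0$, then
\[
h_1=(p-\tilde p)\zeta,\qquad h_2=-\frac{p-\tilde p}{\kappa+\zeta^2+\zeta y+y^2}
\]
is a smooth solution for every $\tilde p$, so none of the unknowns is identifiable. If $\kappa=0$, every $\tilde p$ still passes the test of order one. At order two, however, the coefficient of $y$ at the origin gives $\tilde p=p$. Then $h_1(y^3)=0$, so $h_1=h_2=0$ and all unknowns are identifiable.

\section{Forms of non-identifiability beyond hierarchical models}\label{sec:hard}

\subsection{Resonant non-identifiability}

With the pattern $\{\{1\},\{2\},\{1,2\}\}$, a linear equation can compare values of a function at different points. For a polynomial $P:I\to I$, the equation
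\begin{equation}\label{eq:sub}
u(y)-v(x)=(y-P(x))\,\varphi(x,y)
\end{equation}
forces $v=u\circ P$. Conversely, if $v=u\circ P$ and $u$ is smooth or polynomial, then so is the divided difference $\varphi$. This device is familiar from Artin approximation~\cite{Becker,CPR}. To see its effect, let $\kappa$ be a known real constant and consider
\begin{align*}
\dot X_1&=f_1(X_1)-f_2(X_2)+(X_2-X_1)f_3(X_1,X_2),\\
\dot X_2&=f_1(X_1)-\kappa f_2(X_2)+(2X_2-X_1)f_4(X_1,X_2).
\end{align*}

\begin{proposition}
The function $f_1$ is identifiable if and only if $\kappa\notin\{1,2,4,8,\dots\}$.
\end{proposition}

\begin{proof}
By Equation~\eqref{eq:sub}, the conditions on $h_1$ and $h_2$ are $h_1=h_2$ and $h_1(x)=\kappa h_1(x/2)$. If $\kappa=2^m$, take $h_1=x^m$. In general, $\sup|h_1^{(m)}|\le|\kappa|2^{-m}\sup|h_1^{(m)}|$ for every $m$, so $h_1$ is a polynomial. Its coefficient of $x^m$ vanishes unless $\kappa=2^m$.
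\end{proof}

The exceptional set is not semialgebraic, in contrast with Proposition~\ref{prop:exact}.

\subsection{Non-identifiability that encodes computation}

A \emph{counter machine} has finitely many states, $d$ counters with values in $\N=\{0,1,\dots\}$, and finitely many transitions $e=(s,\alpha,Z,\beta,s')$. Here $s,s'$ are states, $\alpha,\beta\in\N^d$ and $Z\subseteq\{1,\dots,d\}$. For each $c\in\N^d$ that vanishes on $Z$, the transition gives an edge $(e,c)$ from the configuration $(s,\alpha+c)$ to $(s',\beta+c)$. This format includes increments, decrements and zero tests.

A \emph{run} is a path starting at $(s_0,0)$, where no transition enters $s_0$. It is \emph{accepting} if it ends in a designated state that no transition leaves. One counter, the \emph{level}, is never decreased or tested. A run is \emph{recurrent} if it is infinite and its level tends to infinity.

\begin{proposition}\label{prop:machine}
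From a counter machine one can compute a system $B(x,y)h=0$, with entries of degree at most one and unknowns depending on $x$, on $y$, or on both. The system forces its first unknown, $h_1(x)$, to be constant, and has the following properties.
\begin{enumerate}
\item[(a)] If there is an accepting run, some polynomial solution has $h_1=1$.
\item[(b)] If there is a recurrent run, some smooth solution on $I^2$ has $h_1=1$.
\item[(c)] If no run is accepting or infinite, every solution on $I^2$, however irregular, has $h_1=0$.
\item[(d)] If no run is accepting or recurrent, every solution on $I^2$ whose one-variable unknowns are smooth has $h_1=0$.
\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{app:machine}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and the rest of (iii)]
Choose $i,i'$ violating Definition~\ref{def:hier}, and put $x=X_i$ and $y=X_{i'}$. Give each unknown in Proposition~\ref{prop:machine} an argument set from $\mathcal S$ with the required intersection with $\{i,i'\}$. Take $n$ large enough, pad $B$ with zero rows, and consider $\dot X=B(X)f(X)$. A solution in two variables remains a solution, and fixing the other variables in any solution gives one in two variables. Hence (a)--(d) hold for this model.

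It is $\Sigma^1_1$-hard to decide whether a nondeterministic counter machine has a run that visits a given state infinitely often~\cite{HPS,AH}. Add a level counter that counts these visits, and let no run be accepting. By (b) and (d), $f_1$ is identifiable exactly when there is no such run. This proves $\Pi^1_1$-hardness.

For the upper bound, represent a smooth $h$ by polynomial vectors $P_m$ over $\mathbb Q$, with the same argument sets, that converge to $h$ and satisfy $\|P_{m+1}-P_m\|_{C^m}\le2^{-m}$. These inequalities, the equation $Bh=0$ and the condition $h_1\not\equiv0$ are arithmetical properties of the sequence. Non-identifiability is therefore $\Sigma^1_1$.

For (iii), use deterministic machines, which simulate Turing machines~\cite{Minsky}. If the machine accepts, (a) makes $f_1$ non-identifiable in each of the stated classes. If it halts without accepting, (c) makes $f_1$ identifiable in each of them. These two sets of machines are recursively inseparable, so identifiability is undecidable.
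\end{proof}

\subsection{Partially observed models}

Functions of one variable always have a hierarchical pattern. An unobserved initial condition can, however, play the role of a function of two variables.

\begin{proposition}\label{prop:hidden}
Identifiability is $\Pi^1_1$-hard for partially observed, parameter-free models that are polynomial in the states and affine in smooth unknown functions, each a function of $X_1\in I$ alone or of $X_2\in I$ alone.
\end{proposition}

\begin{proof}
Split the matrix of Proposition~\ref{prop:machine} as $B=(B',B'')$, where $B'$ multiplies the one-variable unknowns. Consider
\[
\dot X_1=\dot X_2=0,\qquad \dot Z=0,\qquad \dot W=B'(X_1,X_2)f+B''(X_1,X_2)Z,
\]
where $Z$ and $W$ are unrestricted real vectors and only $Z$ is unobserved. For each $(x,y)$, the outputs reveal exactly the set of possible slopes of $W$, which is $B'f+\operatorname{im}B''$. Thus $f$ and $f+h$ are indistinguishable exactly when $B'h+B''\varphi=0$ for some function $\varphi(x,y)$ of arbitrary regularity. Parts (b) and (d) of Proposition~\ref{prop:machine} now apply.
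\end{proof}

\section{Applications}\label{sec:apps}

Theorem~\ref{thm:main}(ii) concerns arbitrary coefficient matrices. For the matrices that arise from mass action, the method of Section~\ref{sec:constant} gives an explicit answer for every pattern.

\subsection{Chemical reaction networks}

On $[0,1]^n$, consider
\[
\dot X=\sum_j\nu_j\,X^{m_j}f_j(X_{S_j}).
\]
Here $\nu_j$ is the reaction vector, $X^{m_j}$ is the mass-action monomial, and $f_j$ is an unknown smooth factor. Let $R_j$ be the set of reactants, that is, of variables occurring in $X^{m_j}$, and assume that $R_j\subseteq S_j$.

\begin{proposition}\label{prop:crn}
The function $f_j$ is identifiable if and only if, for every $T$ with $R_j\subseteq T\subseteq S_j$,
\[
\nu_j\notin\operatorname{span}\{\nu_i:\ i\ne j,\ R_i\subseteq T\subseteq S_i\}.
\]
\end{proposition}

\begin{proof}
The term $\Delta_T(x^{m_i}h_i)$ vanishes unless $R_i\subseteq T\subseteq S_i$. If the condition holds, applying $\Delta_T$ to $\sum_i\nu_ix^{m_i}h_i=0$ gives $\Delta_T(x^{m_j}h_j)=0$ for every $T$. Hence $h_j=0$ by continuity. If it fails for $T$, there is a relation $\sum\lambda_i\nu_i=0$ among the reactions with $R_i\subseteq T\subseteq S_i$, with $\lambda_j\ne0$. For large $M$, put $h_i=\lambda_ix^{-m_i}\prod_{l\in T}x_l^M$ for these reactions and $h_i=0$ for the others. This is a polynomial solution.
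\end{proof}

This is a functional counterpart of the criterion of Craciun and Pantea for rate constants~\cite{CP}.

\subsection{Lotka--Volterra models}

Consider any number of species, with unknown growth and interaction laws:
\[
\dot X_i=X_if_i(X_i)+\sum_{l\ne i}X_iX_l\,f_{il}(X_i,X_l).
\]
For $T=\{i\}$ the only reaction vector in Proposition~\ref{prop:crn} is the $i$th unit vector. For $T=\{i,l\}$ there are two distinct unit vectors. All the functions are therefore identifiable. For smooth functions, this extends~\cite[Proposition 6.3(iii)]{LBB}, which has two species and constant per-capita growth rates.

\section{Discussion}

Functional identifiability analysis cannot be automated in general. For fully observed models with polynomial coefficients, the patterns that allow automation are exactly the hierarchical ones, and this condition can be read off from the list of function arguments. For other patterns, an exact criterion needs further assumptions, such as those of Sections~\ref{sec:constant} and~\ref{sec:apps}.

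Throughout, competing functions must be defined on the whole domain, including states where $B$ loses rank. This follows the definition in~\cite{LBB}, and it is also what makes the Lotka--Volterra model identifiable. Comparing functions only near a generic state is a different problem, which we have not addressed.

Several questions remain. We prove that the algorithm terminates, but give no bound on its running time. We have not proved decidability of the hierarchical case for smooth functions on unbounded domains, or for analytic or finitely differentiable functions. Matrices $B$ that contain unknown parameters are also not covered.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

Let $J_i=\{j:i\in S_j\}$. As the pattern is hierarchical, any two of these sets are nested or disjoint. Declare $i$ an ancestor of $i'$ if $J_{i'}\ne\emptyset$ and either $J_i\supsetneq J_{i'}$, or $J_i=J_{i'}$ and $i<i'$. This is a strict partial order in which distinct indices are comparable whenever their sets meet. The ancestors of an index thus form a chain, and adjoining a root gives a tree. Each $S_j$ is a chain containing the non-root ancestors of its members, so $S_j=S(v)$ for some $v$. Place $h_j$ at that vertex and $h_0$ at the root.

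Call a scalar equation \emph{centred} at $v$ if all its variables and unknowns belong to $v$, its ancestors or its descendants. Initially every equation is centred at $o$. An equation centred at a leaf has the form~\eqref{eq:tree}. It suffices to replace an equation centred at any other $v$ by equations of the form~\eqref{eq:tree} at $v$ and equations centred at the children $v_1,\dots,v_m$ of $v$.

Let $y_t$ list the variables in the subtree at $v_t$, and put $y=(y_1,\dots,y_m)$. Let $d$ bound the degrees of the coefficients. Write the equation as $E_0+E_1+\dots+E_m=0$, where $E_t$, for $t\ge1$, collects the terms whose unknown lies in the subtree at $v_t$. Then $E_0$ is a polynomial of degree at most $d$ in each variable of $y$, and $E_t$ is such a polynomial in each variable of $y$ outside $y_t$. For a solution, the identity $E_t=-\sum_{t'\ne t}E_{t'}$ shows the same for each variable of $y_t$. Interpolation on a product grid gives
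\begin{equation}\label{eq:split}
E_t=\sum_\gamma c_{t,\gamma}(x_{S(v)})\,y^\gamma\quad(1\le t\le m),\qquad E_0+\sum_{t,\gamma}c_{t,\gamma}\,y^\gamma=0,
\end{equation}
where each entry of $\gamma$ is at most $d$. The $c_{t,\gamma}$ are linear combinations of values of $E_t$ on the grid, so they are smooth when the solution is. Conversely, \eqref{eq:split} implies the original equation.

Add the $c_{t,\gamma}$ as unknowns at $v$. In the identity for $E_t$, compare coefficients of monomials in the variables of $y$ outside $y_t$. This gives equations centred at $v_t$. In the last identity, compare coefficients of $y^\gamma$. This gives equations of the form~\eqref{eq:tree}. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

We construct sufficient tests to match the necessary ones, and show that the two kinds agree at a finite stage. Uniformity in the point and in $q$ comes from working over an ultrapower of $\R$. This way of obtaining bounds follows Becker, Denef, Lipshitz and van den Dries~\cite{BDLD}.

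\paragraph{Tools.}
Let $\K$ be a real closed field. Definition~\ref{def:test} makes sense over $\K$, with $I=[-1,1]\subset\K$ and $\Oh_a=\K[[x-a]]$. Let $\mathcal N_a\subseteq\Oh_a$ be the ring of series algebraic over $\K[x]$. A vector is \emph{algebraic} if its entries lie in $\mathcal N_a$. A submodule of $\Oh_a^r$ is \emph{algebraic} if it is generated by algebraic vectors; finitely many then suffice. Write $j^k$ for truncation modulo $\mm_a^k$. We use the following known facts.

\begin{enumerate}
\item[(F1)] The ring $\mathcal N_a$ is the ring of germs of Nash (smooth semialgebraic) functions at $a$. Each germ is the first component of a map $z(x)$ defined implicitly by $Q(x,z)=0$ and $z(a)=z_0$. Here, for some $D$, both $z$ and $Q$ have $D$ components, $Q$ is polynomial of degree at most $D$, $Q(a,z_0)=0$ and $\det\partial_zQ(a,z_0)\ne0$. This is the Artin--Mazur description~\cite[Chapter 8]{BCR}. We call $(Q,z_0)$ a \emph{code of size $D$}. A code can be padded to any larger size, and remains a code when variables are added to $x$.
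\item[(F2)] The ring $\mathcal N_a$ is Noetherian and local, with completion $\Oh_a$~\cite{BCR,CPR}. By faithful flatness, kernels of matrices over $\mathcal N_a$ and finite intersections of algebraic modules are algebraic, and a linear system over $\mathcal N_a$ with a formal solution has an algebraic solution. By Krull's intersection theorem, a submodule of $\Oh_a^r$ is determined by its truncations.
\item[(F3)] If $M\subseteq\Oh_{(a,b)}^r$ is algebraic, then so is $M\cap\Oh_a^r$. This is~\cite[Proposition 3.3]{CPR}, which holds over any field and goes back to~\cite[Theorem 12.6]{BM}.
\item[(F4)] A decreasing sequence of non-empty affine subspaces of a space of power series vectors, each defined by conditions on finitely many coefficients, has a common point. Indeed, their truncations to each order stabilise, and the stable truncations map onto one another.
\item[(F5)] The theory of real closed fields is complete and decidable, and has effective quantifier elimination~\cite{BCR,CK}. Over a non-principal ultrapower of $\R$ indexed by $\N$, the following \emph{saturation} property holds~\cite{CK}. If a countable intersection of semialgebraic sets lies in a countable union of semialgebraic sets, then a finite subintersection lies in a finite subunion.
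\end{enumerate}

\paragraph{The sufficient tests.}
Let $G_v^D(a)$ be the set of $u\in\mathcal N_a^{r_v}$ such that every entry has a code of size $D$, $A_vu=0$, and for every child $v'$ and $b\in I$ there is a $w$ with $(u,w)\in G_{v'}^D(a,b)$. These sets increase with $D$, and $G_v^D(a)\subseteq F_v^\ell(a)$ for all $\ell$. Let $\Sigma_D$ be the set of $q$ for which $G_o^D$ contains a vector whose $h_0$-entry is $1$.

Membership in $G_v^D(a)$ is a first-order condition on $q$, $a$ and the codes. To express $A_vu=0$, say that for some $\varepsilon>0$ the equation holds at all solutions of the coding equations within distance $\varepsilon$ of their base points. The Taylor coefficients of $u$ are rational functions of $a$ and the codes. The formulas can be computed and do not depend on $\K$.

\begin{lemma}\label{lem:glue}
Let $\K=\R$ and $u\in G_v^D(a)$. There is a neighbourhood $U$ of $a$ in $I^{S(v)}$ such that:
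\begin{enumerate}
\item[(a)] the germ of $u$ at each $a'\in U$ lies in $G_v^D(a')$;
\item[(b)] there are smooth $H_z$ on $U\times I^{S(z)\setminus S(v)}$, for the proper descendants $z$ of $v$, that together with $H_{\le v}=u$ satisfy the equations at $v$ and at all its descendants.
\end{enumerate}
In particular, $\Sigma_D\subseteq\Sigma$.
\end{lemma}

\begin{proof}
We use induction from the leaves. The equation $A_vu=0$ holds near $a$, and moving the base point of a code gives a code at each nearby point. Fix a child $v'$. For each $b\in I$, choose $w_b$ with $(u,w_b)\in G_{v'}^D(a,b)$, and an open product neighbourhood $U_b\times V_b$ on which the lemma holds for this vector. Finitely many $V_b$ cover $I$. Take $U$ inside the corresponding $U_b$, for all children. This gives (a).

For (b), let $\chi_b(x_{v'})$ be a smooth partition of unity subordinate to the finite cover, and let $H_z^b$ be the functions supplied by induction. Put $H_{v'}=\sum_b\chi_bw_b$ and $H_z=\sum_b\chi_bH_z^b$. This is allowed because $x_{v'}$ is an argument of every unknown in the subtree at $v'$. The equations hold because they are linear and $\sum_b\chi_bu=u$. Different children have no equations in common. The last assertion is the case $v=o$.
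\end{proof}

\paragraph{The two kinds of test agree.}

\begin{lemma}\label{lem:key}
Let $\K$ be the ultrapower in (F5). For all $q$, $v$ and $a$ over $\K$, the module $F_v(a)=\bigcap_\ell F_v^\ell(a)$ is algebraic, and each of its algebraic vectors lies in $G_v^D(a)$ for some $D$.
\end{lemma}

\begin{proof}
We again use induction from the leaves. Fix $q$, $v$, $a$ and a child $v'$. Call a set \emph{basic} if it is defined by a first-order formula whose only constants are integers and the entries of $q$ and $a$. There are countably many basic sets. For $b\in I$, put
\[
P_b=\{u\in\Oh_a^{r_v}:\ (u,w)\in F_{v'}(a,b)\text{ for some }w\}.
\]
Define $P_b^\ell$ in the same way from $F_{v'}^\ell(a,b)$. Applying (F4), first with $u$ fixed and then with $j^ku$ fixed, gives
\begin{equation}\label{eq:limit}
P_b=\bigcap_\ell P_b^\ell,\qquad j^kP_b=\bigcap_\ell j^kP_b^\ell.
\end{equation}
Hence $F_v(a)$ is the intersection of $\ker A_v$ with the modules $\bigcap_{b\in I}P_b$, one for each child. The main task is to show that finitely many $b$ suffice.

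\medskip\noindent\textit{Step 1: each $P_b$ is algebraic, and $P_b\subseteq P_{b'}$ for $b'$ near $b$.}
By induction, $F_{v'}(a,b)$ has algebraic generators $(u_i,w_i)$. The module $P_b$ is the intersection of $\Oh_a^{r_v}$ with the module generated by the $u_i$, so it is algebraic by (F3). If $u\in P_b$ is algebraic, (F2) gives $u=\sum c_iu_i$ with algebraic $c_i$. By induction, $(u,\sum c_iw_i)$ lies in some $G_{v'}^D(a,b)$.

For a vector $u\in\mathcal N_a^{r_v}$ with codes of size $D$, define the semialgebraic set
\[
Y_u^D=\{b\in I:\ (u,w)\in G_{v'}^D(a,b)\text{ for some }w\}.
\]
We have shown that
\begin{equation}\label{eq:union}
\{b\in I:u\in P_b\}=\bigcup_DY_u^D\qquad\text{for every algebraic }u.
\end{equation}
For fixed $D$, the statement that $Y_u^D$ is open in $I$ for all $q$, $a$ and codes of $u$ is a first-order sentence. It holds over $\R$ by Lemma~\ref{lem:glue}(a), and hence over $\K$. Now apply~\eqref{eq:union} to finitely many algebraic generators of $P_b$. It follows that
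\[
\Omega_b=\{b'\in I:P_b\subseteq P_{b'}\}
\]
is a countable union of open semialgebraic sets. It contains $b$.

\medskip\noindent\textit{Step 2: if $b$ and $b'$ lie in the same basic sets, then $P_b=P_{b'}$.}
Fix $k$ and let $\Gamma=\{(b,\xi):b\in I,\ \xi\in j^kP_b\}$. By~\eqref{eq:limit}, $\Gamma$ is a countable intersection of basic sets. Every element of $j^kP_b$ is the truncation of an algebraic element of $P_b$, as one sees by truncating the coefficients of the generators. By~\eqref{eq:union}, $\Gamma$ is therefore also the union over $D$ of the basic sets
\[
\{(b,j^ku):\ u\text{ has codes of size }D,\ b\in Y_u^D\}.
\]
By saturation, finitely many of these cover $\Gamma$, so $\Gamma$ is basic.

We can thus partition $I$ into finitely many basic points and intervals, on each of which $\dim j^kP_b$ is constant. On such an interval, the inclusion from Step 1 shows that $j^kP_b$ is locally constant. Each level set is then semialgebraic, open and closed in the interval, so $j^kP_b$ is constant there. This gives $j^kP_b=j^kP_{b'}$ for all $k$, and $P_b=P_{b'}$ by (F2).

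\medskip\noindent\textit{Step 3: finitely many $b$ suffice.}
By Step 2, the intersection of the basic sets containing $b$ lies in $\Omega_b$. By Step 1 and saturation, there is one basic set $Z_b$ with $b\in Z_b\subseteq\Omega_b$. These sets cover $I$, and only countably many of them are distinct. By saturation again, finitely many $Z_{b_1},\dots,Z_{b_m}$ cover $I$. Every $P_b$ then contains some $P_{b_i}$, so
\[
\bigcap_{b\in I}P_b=P_{b_1}\cap\dots\cap P_{b_m}.
\]

By (F2), $F_v(a)$ is algebraic. If $u\in F_v(a)$ is algebraic, then~\eqref{eq:union} gives $I=\bigcup_DY_u^D$ for each child. By saturation, a single $D$ works for all $b$ and all children, so $u\in G_v^D(a)$. At a leaf, $F_v(a)=\ker A_v$, and the same conclusions follow from (F1) and (F2).
\end{proof}

\paragraph{Conclusion.}
Over the ultrapower, let $q\in\bigcap_\ell\Sigma^\ell$. By (F4), $F_o$ contains a vector whose $h_0$-entry is $1$. Its entries are constants, so it is algebraic, and Lemma~\ref{lem:key} gives $q\in\bigcup_D\Sigma_D$. By saturation, $\Sigma^\ell\subseteq\Sigma_D$ for some $\ell$ and $D$. This inclusion is a first-order sentence, so it holds over $\R$. A suitable pair can be found by deciding the sentence for all pairs in turn. For that pair, Lemma~\ref{lem:glue} gives
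\[
\Sigma\subseteq\Sigma^\ell\subseteq\Sigma_D\subseteq\Sigma,
\]
which proves the proposition. \qed

\subsection{Proof of Proposition~\ref{prop:machine}}\label{app:machine}

We store the counters in the prime factorisation of the degree of a Chebyshev polynomial. Encoding by primes is due to Minsky and Conway~\cite{Minsky,Conway}, and Berg and Meinardus expressed the Collatz iteration through linear functional equations in a related way~\cite{BeM}. Our equations describe a flow along the runs that is halved at each step. We time the machine so that an infinite run gives a smooth function exactly when it is recurrent.

\paragraph{Preparing the machine.}
Write $|c|$ for the sum of the counters.

\begin{lemma}\label{lem:normal}
A machine can be effectively modified, preserving the existence of accepting, infinite and recurrent runs, so that the following hold. The level is now the sum of two counters, and still never decreases.
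\begin{enumerate}
\item[(N1)] Every configuration has at most one incoming edge, and $(s_0,0)$ has none.
\item[(N2)] A configuration of level at most $k$ reached after $t$ steps has $|c|\ge t/(2k+3)$.
\item[(N3)] Along a recurrent run, $|c|=o(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first record the history of the run, as in reversible computation~\cite{Bennett}. Number the transitions $e=0,\dots,E-1$, and add counters $\mathsf H$ and $\mathsf K$. Add a state $e^\circ$ for each transition and a state $s^*$ for each $s\ne s_0$. Redirect transition $e$ to $e^\circ$, with the additional test $\mathsf K=0$. If its original target was $s$, add
\[
e^\circ\to e^\circ:\ \mathsf H{-}1,\ \mathsf K{+}1;\qquad
e^\circ\to s^*:\ \text{test }\mathsf H=0,\text{ then }\mathsf H{+}e.
\]
For each $s\ne s_0$, add
\[
s^*\to s^*:\ \mathsf K{-}1,\ \mathsf H{+}E;\qquad s^*\to s:\ \text{test }\mathsf K=0.
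\]
The new steps are forced, terminate, and replace $\mathsf H$ by $E\mathsf H+e$. At $e^\circ$, the incoming transition is determined by whether $\mathsf K=0$. At $s^*$, it is the loop if $\mathsf H\ge E$, and otherwise it can only come from $e^\circ$ with $e=\mathsf H$. A transition and its target configuration determine the edge, so (N1) holds.

We next add delays to the resulting machine. Let $\mathsf L$ be the level counter, and add counters $\mathsf L'$ and $\mathsf C$. For each state $s\ne s_0$, redirect all transitions entering $s$ to a new state $s^-$, making them also test $\mathsf L'=0$ and increment $\mathsf C$. Add a state $s^+$ and the transitions
\begin{align*}
s^-\to s^-&:\ \mathsf L{-}1,\ \mathsf L'{+}1; & s^-\to s^+&:\ \text{test }\mathsf L=0;\\
s^+\to s^+&:\ \mathsf L{+}1,\ \mathsf L'{-}1; & s^+\to s&:\ \text{test }\mathsf L'=0.
\end{align*}
The level is now $\mathsf L+\mathsf L'$. Property (N1) persists, because $s^-$ is entered by its loop exactly when $\mathsf L'>0$, and $s^+$ exactly when $\mathsf L>0$.

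Each old step that reaches level $k$ becomes a round of $2k+3$ steps, and $\mathsf C$ counts the rounds started. This gives (N2). The sum $|c|$ changes only in the first step of a round, so $|c|=O(\mathsf C)$. Along a recurrent run the lengths of the rounds tend to infinity, so $\mathsf C=o(t)$. This gives (N3).
\end{proof}

\paragraph{The equations.}
Take a machine as in Lemma~\ref{lem:normal}, with $d$ counters. Let $\rho_1,\dots,\rho_d$ be distinct primes and put $N(c)=\prod_i\rho_i^{c_i}$. The Chebyshev polynomials $T_N(\cos\theta)=\cos N\theta$ map $I$ to $I$ and satisfy $T_M\circ T_N=T_{MN}$.

The unknowns are a constant $\lambda$ and one-variable functions $u_e$ and $w_{e,i,r}$. For each non-accepting state $s$, impose
\begin{equation}\label{eq:flow}
\sum_{e\text{ leaving }s}u_e\circ T_{N(\alpha_e)}=\frac12\sum_{e\text{ entering }s}u_e\circ T_{N(\beta_e)}+\mathbf 1_{s=s_0}\,\lambda T_1.
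\end{equation}
For each transition $e$ and each $i\in Z_e$, impose
\begin{equation}\label{eq:zero}
u_e=\sum_{r=1}^{\rho_i-1}T_r\cdot(w_{e,i,r}\circ T_{\rho_i}).
\end{equation}

To obtain the form $B(x,y)h=0$, represent $\lambda$ by $h_1(x)$ and impose $h_1(x)=h_2(y)$. Regard the $u_e$ and $w_{e,i,r}$ as functions of $y$. Replace each composite with a polynomial $T_N$, including $u_e=u_e\circ T_1$, by a new function of $x$ defined through Equation~\eqref{eq:sub}. Equations~\eqref{eq:flow} and~\eqref{eq:zero} become linear equations in functions of $x$. Finally, reduce all coefficients to degree at most one by introducing two-variable unknowns through equations $h'=xh$ and $h'=yh$. Every solution of the resulting system gives a solution of~\eqref{eq:flow}--\eqref{eq:zero}. Conversely, a smooth or polynomial solution of~\eqref{eq:flow}--\eqref{eq:zero} extends to a solution of the same kind.

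\paragraph{Parts (a) and (b).}
Let the run have edges $(e_t,c_t)$, $t=1,2,\dots$, and put
\[
\lambda=1,\qquad u_e=\sum_{t:\,e_t=e}2^{1-t}\,T_{N(c_t)}.
\]
Equation~\eqref{eq:flow} holds term by term. The first edge leaves $(s_0,0)$ and contributes $T_1$. Each later edge leaves the configuration entered by its predecessor, with half the weight. No equation is imposed at the end of an accepting run.

If $i\in Z_{e_t}$, then $\rho=\rho_i$ does not divide $N(c_t)$. Write $N(c_t)=\rho m+r$ with $1\le r<\rho$. With $U_m$ the Chebyshev polynomials of the second kind, and $U_{-1}=0$, we have
\[
T_{\rho m+r}=T_r\cdot(U_m\circ T_\rho)-T_{\rho-r}\cdot(U_{m-1}\circ T_\rho).
\]
Indeed, $a_m=\cos((\rho m+r)\theta)$ satisfies $a_{m+1}=2\cos(\rho\theta)a_m-a_{m-1}$, with $a_0=\cos r\theta$ and $a_{-1}=\cos((\rho-r)\theta)$. Summing these identities with weights $2^{1-t}$ defines functions $w_{e,i,r}$ satisfying~\eqref{eq:zero}.

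For an accepting run, all the sums are finite. For a recurrent run, (N3) gives $N(c_t)=2^{o(t)}$. By Markov's inequality, each derivative of $T_N$ and $U_N$ is bounded on $I$ by a polynomial in $N$. All the series therefore converge in $C^\infty(I)$.

\paragraph{Parts (c) and (d).}
On arbitrary functions on $I$, define
\[
C_iu=u\circ T_{\rho_i},\qquad (L_iu)(\cos\theta)=\frac1{\rho_i}\sum_{j=0}^{\rho_i-1}u\Bigl(\cos\frac{\theta+2\pi j}{\rho_i}\Bigr).
\]
The sum is even and $2\pi$-periodic in $\theta$, so $L_i$ is well defined. Direct substitution gives $L_i(u\cdot C_iw)=w\,L_iu$, and in particular $L_iC_i=1$. Also, $L_iT_N$ equals $T_{N/\rho_i}$ if $\rho_i$ divides $N$, and is zero otherwise. The $C_i$ commute with one another, as do the $L_i$. For $i\ne i'$, the operators $L_i$ and $C_{i'}$ commute, since multiplication by $\rho_{i'}$ permutes the residues modulo $\rho_i$.

Put $\Pi=\prod_i(1-C_iL_i)$, so that $\Pi C_i=0$. For $c\in\N^d$, define
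\[
\mu_c(u)=(\Pi L_1^{c_1}\cdots L_d^{c_d}u)(1).
\]
This is a finite linear combination of values of $u$. The identities above give three properties.
\begin{itemize}
\item We have $\mu_c(u\circ T_{N(\alpha)})=\mu_{c-\alpha}(u)$ if $c\ge\alpha$, and $\mu_c(u\circ T_{N(\alpha)})=0$ otherwise.
\item We have $\mu_c(T_N)=1$ if $N\ge1$ and each $\rho_i$ divides $N$ exactly $c_i$ times, and $\mu_c(T_N)=0$ otherwise.
\item Equation~\eqref{eq:zero} implies $L_iu_e=0$. Hence $\mu_c(u_e)=0$ unless $c$ vanishes on $Z_e$.
\end{itemize}

Given a solution, assign the flow $\mu_c(u_e)$ to the edge $(e,c)$. Apply $\mu_c$ to Equation~\eqref{eq:flow}. The flow leaving $(s_0,0)$ is $\lambda$, and the flow leaving any other non-accepting configuration is half the flow entering it. By (N1), the reachable configurations form a tree that no other edge enters. Put $\psi(s_0,0)=\lambda$. For a configuration $\sigma$ at depth $t\ge1$, let $\psi(\sigma)$ be $2^{t-1}$ times the flow on its incoming edge. If no run is accepting, then
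\begin{equation}\label{eq:children}
\psi(\sigma)=\sum_{\sigma'\text{ child of }\sigma}\psi(\sigma')
\end{equation}
throughout the tree. If $\lambda\ne0$, we can follow non-zero values of $\psi$ for ever, which gives an infinite run. This proves (c).

Now suppose that the $u_e$ are smooth. Their Chebyshev coefficients are the cosine coefficients of the smooth periodic functions $u_e(\cos\theta)$, and so decay faster than every power of the index. The functional $\mu_c$ sums coefficients of index at least $N(c)\ge2^{|c|}$. Hence $\mu_c(u_e)=O(2^{-M|c|})$ for every $M$. The counters at the end of the edge $(e,c)$ differ from $c$ by the fixed vector $\beta_e$. By (N2), configurations of depth $t$ and level at most $k$ therefore satisfy, uniformly,
\begin{equation}\label{eq:decay}
\psi(\sigma)=O\bigl(2^{\,t-Mt/(2k+3)}\bigr).
\end{equation}

Let $\sigma$ have level $k$ and $\psi(\sigma)\ne0$. Suppose that $\psi$ vanishes at all its descendants of level greater than $k$. By~\eqref{eq:children}, for every large $t$ the value $\psi(\sigma)$ is the sum of $\psi$ over the descendants of $\sigma$ at depth $t$. There are at most $E^t$ of these, where $E$ is now the number of transitions of the modified machine, and every non-zero term satisfies~\eqref{eq:decay}. Choosing $M$ large and letting $t\to\infty$ gives $\psi(\sigma)=0$, a contradiction.

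Every configuration with $\psi\ne0$ thus has a descendant of higher level with $\psi\ne0$. If $\lambda\ne0$, repeating this from $(s_0,0)$ produces a recurrent run. This proves (d). \qed

\end{document}
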